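# Adaptive Logging as Directional Bias in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline-to-online analyses usually attribute bias to a change of environment and treat the offline design as fixed. Logs, however, come from policies that react to rewards. We ask what bias this reaction creates when the environment does not change. Suppose the Gram matrix of a $d$-dimensional log always lies within a factor $1\pm\epsilon$ of a deterministic matrix $G$. We show that adaptivity then acts as the directional bias certificate $(G,\Theta(\epsilon\sqrt d))$, for every $\epsilon\le1/2$ and even when the learner knows the logging policy. A single such policy can imitate every bias allowed by this certificate on any prescribed subspace of dimension $\widetilde\Theta(\epsilon^2d)$. We determine the minimax error of every linear functional up to constants. We also determine the minimax regret up to logarithms, both for a bounded number of arms and for at least $d$ arms. When the Gram matrix fluctuates by different amounts in different directions, we identify the resulting direction-wise bias budgets.

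## 1 Introduction

Historical data can shorten the exploration phase of a bandit algorithm, provided the learner knows how far to trust them. Han et al. [1] express this trust through a *directional bias certificate* $(M_{\rm bias},\rho)$. It asserts that the online and offline parameters satisfy $\|\theta_*-\theta^\dagger\|_{M_{\rm bias}}\le\rho$. Their offline confidence width in a direction $x$ is
$$\beta_{\rm off}\|x\|_{G_{\rm off}^{-1}}+\rho\|x\|_{M_{\rm bias}^{-1}},$$
where $G_{\rm off}$ is the regularized offline Gram matrix and $\beta_{\rm off}$ typically grows like $\sqrt d$.

The two terms have the same form, so sampling error is charged as if it were a second bias. For the non-adaptive covariates assumed in [1], this is conservative, because the error in a fixed direction is dimension-free. But the motivating data are logs of earlier policies, whose covariates depend on past rewards.

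Unrestricted adaptivity can inflate the squared error in one direction by $d\log n$, where $n$ is the sample size [2, 3, 4]. The standard remedy is *stability*. If the Gram matrix is asymptotically deterministic, least squares in fixed dimension behaves as it does under a fixed design [5, 6]. This leaves a quantitative question:

> *If the environment never changes and the Gram matrix is almost deterministic, which bias certificate does the logging policy itself force on the learner?*

Our answer has four parts.

**The certificate of a stable logger.** A relative fluctuation of $\epsilon$ gives the certificate $(G,O(\epsilon\sqrt d))$. This direction is elementary.

**A matching construction.** Our main result is that knowing the logging policy does not remove this bias. We build one policy whose log can be simulated from shifted fixed-design data, for a whole ball of shifts of radius $\Omega(\epsilon\sqrt d)$. The minimax squared error in every direction is therefore inflated by $\Theta(1+\epsilon^2d)$.

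**Regret.** For every spectrum with $G\succeq dI$, stable logs without shift have the same minimax regret as fixed logs with certificate $(G,\epsilon\sqrt d)$. This holds up to logarithms, for few arms and for many arms.

**Direction-dependent fluctuations.** If direction $j$ fluctuates by $\epsilon_j$, its squared bias budget is $\sum_i\min\{\epsilon_i,\epsilon_j\}^2$, up to a logarithm.

## 2 Problem Setup

All noise variables are independent standard Gaussians. The letters $c,C$ denote positive absolute constants that may change between occurrences. Unmarked matrix norms are operator norms.

**Assumption 1 (Adaptive offline data).** A *logger* runs for a fixed number of steps. At step $i$ it chooses $z_i\in\mathbb R^d$ with $\|z_i\|\le1$, using only its earlier observations and independent randomness. It then observes $y_i=z_i^\top\theta+\xi_i$. We write $V=\sum_i z_iz_i^\top$.

**Assumption 2 (Online phase without shift).** In round $t\le T$, the learner sees vectors $x_{t,1},\dots,x_{t,K}$ of norm at most one. It picks $a_t$ and observes $x_{t,a_t}^\top\theta$ plus noise. The action sets are fixed before the log is generated. The regret is
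$$R_T=\sum_{t\le T}\Big(\max_a x_{t,a}^\top\theta-x_{t,a_t}^\top\theta\Big).$$
In statements about regret we require $\|\theta\|\le1$.

**Definition 1 (Stable logger).** Let $G\succ0$ and $0<\epsilon\le1/2$. A logger is *$(G,\epsilon)$-stable* if $(1-\epsilon)G\preceq V\preceq(1+\epsilon)G$ on every trajectory.

**Proposition 1 (Stability gives a certificate).** There is a randomized estimator, using only the log and $G$, such that under every $(G,\epsilon)$-stable logger
$$\hat\theta=\theta+G^{-1/2}(\zeta+v),\qquad \zeta\sim N(0,2I),$$
where $\mathbb E\|v\|^2\le8\epsilon^2d$ and $\mathbb P(\|v\|>6\epsilon\sqrt{d+t})\le e^{-t}$ for all $t\ge0$.

**Remark 1.** A fixed design with Gram matrix $G$ and certificate $(G,\epsilon\sqrt d)$ admits the same representation. There $v$ is an unknown constant. Here $v$ depends on the offline noise, so one might hope to correct for it when the logger is known. The next section shows why this can fail.

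## 3 Finalist-Logging

We describe loggers in the whitened coordinates $G^{1/2}\theta$ and ignore the constraint $\|z_i\|\le1$. This loses nothing. A query $z$ can be replaced by $p$ copies of $z/\sqrt p$, which have the same Gram matrix. The normalized sum of their responses is a response to $z$, and the remaining data are independent noise.

Split the parameter into a *key* $b$, which we want to conceal, and a *mask* $\phi\in\mathbb R^q$. Fix codebooks $\mathcal C_1,\dots,\mathcal C_m\subset\mathbb R^q$. Let $\mathbb P_j$ denote probability when $\phi$ is uniform on $\mathcal C_j$. We call $j$ the *label*.

**Algorithm 1 (Finalist-Logging).** The inputs are the codebooks, a number $\alpha\in(0,1]$, and a number of batches $n_{\rm b}$.

1. Query each coordinate of $\phi$ once, obtaining $Y\sim N(\phi,I)$.
2. For $t=1,\dots,n_{\rm b}$:
   - Compute $\mu_{j,t}=\mathbb E_j[\phi\mid\text{past}]$ for every label $j$.
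   - Let $Q_t$ be the orthogonal projection onto $\{\mu_{j,t}-\mu_{1,t}:j\le m\}^\perp$.
   - Query each coordinate of $\sqrt{\alpha/n_{\rm b}}\,Q_t\phi$ once.
3. From the transcript $\mathcal H$ of Steps 1 and 2, choose a matrix $\Gamma$ with $\|\Gamma\|\le\alpha$. Query each coordinate of $b-\Gamma\phi$ once.

With $U=(\alpha/n_{\rm b})\sum_tQ_t$, every trajectory satisfies
$$V=\begin{pmatrix}I&-\Gamma\\-\Gamma^\top&I+U+\Gamma^\top\Gamma\end{pmatrix},\qquad\|V-I\|\le3\alpha.\tag{1}$$

The codebooks are slightly too large to be decoded after Step 1, so $Y$ reveals almost nothing about the label. Step 2 crosses the decoding threshold while keeping all labels tied. Only a few candidate masks survive, and we call them *finalists*.

**Lemma 1 (Finalists).** Let $a=2^{-8}$ and $A=a\sqrt q$. Suppose $0<\eta\le1/2$, $2\le m\le q/256$, and $\alpha^2q\ge C\log(m/\eta)$. Take $n_{\rm b}=\lceil224A^4/\eta^2\rceil$. There are disjoint codebooks in $\{\pm a\}^q$ and a set $\mathcal F(\mathcal H)$ of fewer than $16m$ codewords such that:

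1. For every $j$, the laws of $\mathcal H$ under $\mathbb P_j$ and $\mathbb P_1$ are within $\eta$ in total variation.
2. For every $j$, $\mathbb P_j(\phi\notin\mathcal F)\le\eta$.
3. Distinct codewords satisfy $|\langle w,w'\rangle|\le A^2/64$.
4. The Gram matrix of any $r\le q/16$ distinct codewords has at least $r/4$ eigenvalues larger than $A^2/4$.

**Remark 2.** The finalists are $\Theta(\sqrt q)$ apart. With two labels, a map $\Gamma$ of norm $\alpha$ can therefore send each finalist to the key associated with its label, even for keys of size $\Theta(\alpha\sqrt q)$. Step 3 then covers the key direction fully but returns only noise.

## 4 Main Results

The first theorem is a converse to Proposition 1.

**Theorem 1 (A stable logger imitates a certified bias).** Let $0<\eta\le1/2$ and $1\le k\le c\,\epsilon^2d/\log^2(d/\eta)$. Let $\Pi\in\mathbb R^{k\times d}$ satisfy $\Pi G^{-1}\Pi^\top=I_k$. There are a $(G,\epsilon)$-stable logger and a Markov kernel $\mathsf K$ with the following property.

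For all $u,v\in\mathbb R^k$ with $\|v\|\le c\,\epsilon\sqrt d$, there is a finitely supported prior on
$$\{\theta:\ \Pi\theta=u+v,\ \ \|\theta\|_G\le2\|u\|+\sqrt d\}$$
under which the law of the entire log is within $\eta$, in total variation, of the output of $\mathsf K$ on one sample from $N(u,I_k/2)$.

**Remark 3.** Read $u$ as $\Pi\theta^\dagger$ and $u+v$ as $\Pi\theta_*$. Then $N(u,I_k/2)$ is the law of the projected least-squares estimate from a fixed design with Gram matrix $2G$. The constraint on $v$ is the projection of the certificate $(G,c\epsilon\sqrt d)$. Neither the logger nor the kernel depends on $(u,v)$. So any lower bound for a bounded loss concerning $\Pi\theta_*$ in that shifted model transfers to an unshifted model with a known logger, with an error of $\eta$ times the range of the loss.

Define
$$\mathrm{Risk}(x)=\sup_{\text{stable loggers}}\ \inf_{\hat f}\ \sup_{\theta\in\mathbb R^d}\mathbb E(\hat f-x^\top\theta)^2.$$
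The estimator is chosen after the logger and may depend on it.

**Corollary 1 (Sharp price of fluctuation).** For all $G,\epsilon$ and $x$,
$$c(1+\epsilon^2d)\|x\|_{G^{-1}}^2\le\mathrm{Risk}(x)\le C(1+\epsilon^2d)\|x\|_{G^{-1}}^2.$$

Thus stability guarantees fixed-design accuracy, up to constants, exactly when $\epsilon=O(d^{-1/2})$.

We turn to regret. Let $g_1\le\dots\le g_d$ be the eigenvalues of $G$, put $\rho=\epsilon\sqrt d$, and define
$$D_2=\max_{1\le k\le d}\min\Big\{k,\ \frac T{g_k}\Big(1+\frac{\rho^2}k\Big)\Big\},\qquad D_\infty=\max_{1\le k\le d}\min\Big\{k,\ \frac T{g_k}(1+\rho^2)\Big\}.$$

**Theorem 2 (Minimax regret).** Suppose $G\succeq dI$ and $K\ge2$. Write $L=\log(2dKT)$.

1. There is a policy, depending only on $(G,\epsilon,K,T)$, such that for every $(G,\epsilon)$-stable logger and every instance,
$$\mathbb ER_T\le CL^2\sqrt{T\min\{KD_2,D_\infty\}}+C.$$
2. There is a $(G,\epsilon)$-stable logger under which every policy, even one that knows the logger, has $\mathbb ER_T\ge c\sqrt{TD_2}$ on some instance.
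3. If $K\ge d$, part 2 also holds with the bound $c\sqrt{TD_\infty/\log(2d)}$.

All three bounds also hold for a fixed design with Gram matrix $G$ and a shift certified by $(G,\rho)$.

**Remark 4.** Take $G=TI$ with $T\ge d$. An unshifted fixed design gives regret $\widetilde\Theta(\sqrt T)$. Stable logs give
$$\widetilde\Theta\Big(\sqrt{(1+\epsilon\sqrt d)\,T}\Big)\ \text{ for }K=2,\qquad\widetilde\Theta\big((1+\epsilon\sqrt d)\sqrt T\big)\ \text{ for }K\ge d.$$
At $\epsilon=d^{-1/4}$ the Gram matrix is asymptotically deterministic, yet the regret grows by factors $d^{1/8}$ and $d^{1/4}$, respectively.

## 5 Direction-Dependent Fluctuations

A logger may react strongly in some directions and hardly at all in others. Let $o_1,\dots,o_d$ be an orthonormal basis, let $1/2\ge\epsilon_1\ge\dots\ge\epsilon_d>0$, and put $B=\sum_j\epsilon_j^2o_jo_j^\top$. Call a logger *$(G,B)$-stable* if every trajectory satisfies
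$$(G^{-1/2}VG^{-1/2}-I)^2\preceq B.$$
Define $\mathrm{Risk}_B$ using this class of loggers, and set
$$\rho_j^2=\sum_{i=1}^d\min\{\epsilon_i,\epsilon_j\}^2,\qquad M^{-1}=G^{-1/2}\Big(\sum_j\rho_j^2o_jo_j^\top\Big)G^{-1/2}.$$

**Theorem 3 (The induced directional certificate).** For every $x\ne0$,
$$\frac c{\log(2d)}\le\frac{\mathrm{Risk}_B(x)}{\|x\|_{G^{-1}}^2+\|x\|_{M^{-1}}^2}\le C\log(2d).$$
Least squares attains the upper bound.

**Remark 5.** The denominator is the squared width of a fixed design with certificate $(M,1)$, up to constants. Each direction inherits bias from every other direction, in an amount limited by the more stable of the two. The matrix $M$ need not commute with $G$.

## 6 Related Work

Biased offline data have been studied in multi-armed bandits [7], pricing [8], and linear bandits [1, 9]. Spectral regret bounds for unbiased data appear in [10, 11]. Vijayan et al. [10] explicitly exclude adaptive logs, on the ground that they would require further information about the logger. Theorem 2 shows what a stability guarantee provides.

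The closest lower bounds are those of Lattimore [2] and Khamaru et al. [3], whose bound also allows the estimator to know the design rule. Lin et al. [4] measure adaptivity by the number of adaptive coordinates. These results do not restrict the Gram matrix to be nearly deterministic. Work on stability [5, 6, 12] gives sufficient conditions for classical inference. We are not aware of an earlier lower bound for all estimators that is sharp for vanishing $\epsilon$, or of a simulation of a whole bias set.

Steering queries by running estimates is in the spirit of [2, 3]. Step 1 uses soft covering from information theory [13, 14]. We also use Kashin representations [15] and restricted invertibility [16]. Padding a martingale, as in Proposition 1, is a classical device from martingale central limit theory. The regret upper bounds combine standard tools [17–20]. The new ingredient is the decoding threshold in Lemma 1, which confines the steering to an arbitrarily small part of the Gram matrix.

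## 7 Conclusion

A relative fluctuation of $\epsilon$ in the Gram matrix can cost as much as a shift of radius $\epsilon\sqrt d$, even under a known logger and an unchanged environment.

Three questions remain open here. Theorem 1 covers subspaces of dimension $\widetilde\Theta(\epsilon^2d)$ rather than the whole space. The regret bounds do not match for intermediate $K$. Finally, our loggers use polynomially many samples in $d$, $1/\eta$ and $\|G\|$, but they use exponential computation and do not seek reward. We do not claim that common bandit algorithms produce such logs.

## Appendix A: Proof of Proposition 1

Put $\bar V=G^{-1/2}VG^{-1/2}$ and $S=G^{-1/2}\sum_iz_i\xi_i$. Given the log, draw $Z\sim N(0,2I-\bar V)$ and set
$$\hat\theta=V^{-1}\sum_iz_iy_i+G^{-1/2}Z.$$
The representation holds with $\zeta=S+Z$ and $v=(\bar V^{-1}-I)S$.

Successive conditioning gives $\mathbb E\exp(\lambda^\top S-\frac12\lambda^\top\bar V\lambda)=1$ for every $\lambda$. Hence $\mathbb Ee^{\lambda^\top\zeta}=e^{\|\lambda\|^2}$, so $\zeta\sim N(0,2I)$.

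The same identity gives $\mathbb Ee^{\lambda^\top S}\le e^{\|\lambda\|^2}$. Integrating over $\lambda\sim N(0,I/4)$ yields $\mathbb Ee^{\|S\|^2/8}\le2^{d/2}$, so $\mathbb P(\|S\|^2>8(d+t))\le e^{-t}$. Also $\mathbb ESS^\top=\mathbb E\bar V\preceq2I$. Both claims about $v$ now follow from $\|\bar V^{-1}-I\|\le2\epsilon$. ∎

## Appendix B: Technical Lemmas

**Lemma 2 (Mixtures with equal means).** Let probability measures $\nu,\nu'$ have the same mean and be supported within distance $r\le1$ of it. Then
$$\mathrm{KL}\big(\nu*N(0,I)\,\|\,\nu'*N(0,I)\big)\le7r^4.$$

*Proof.* Translate the mean to zero. Let $f,f'$ be the two densities relative to $\gamma=N(0,I)$. Jensen's inequality gives $f'\ge e^{-r^2/2}$. The signed measure $\sigma=\nu-\nu'$ has zero mass and zero mean, so
$$\int(f-f')^2d\gamma=\iint\big(e^{\langle x,y\rangle}-1-\langle x,y\rangle\big)\,d\sigma(x)\,d\sigma(y)\le4r^4.$$
Thus $\mathrm{KL}\le\chi^2\le4\sqrt e\,r^4$. ∎

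### Proof of Lemma 1

**Choice of codebooks.** Let $P$ be the law of $Y$ when $\phi$ is uniform on the whole cube $\{\pm a\}^q$. For $w$ in the cube, define
$$\imath(w,y)=\log\frac{dN(w,I)}{dP}(y)=\sum_i\big(w_iy_i-\log\cosh(ay_i)\big).$$
This function is $2A$-Lipschitz in $y$. Under $y\sim N(w,I)$, its mean $I_0$ lies in $[0,A^2]$ and does not depend on $w$. Set
$$s=\frac{\alpha A^2}{5120},\qquad\eta_0=e^{-s^2/(8A^2)},\qquad N=\lceil e^{I_0+2s}\rceil.$$
By Gaussian concentration, each of the events $\imath>I_0+s$ and $\imath<I_0-s$ has probability at most $\eta_0$. Note that $e^{-s/2}\le\eta_0$. The hypothesis, with $C$ large, ensures that $q$ is large, $\eta_0\le\eta/(100m)$, and $mN\le e^{2a^2q}$.

Draw $N$ independent uniform points of the cube for each codebook. Under $\mathbb P_j$, the density of $Y$ relative to $P$ is
$$f_j(y)=\frac1N\sum_{w\in\mathcal C_j}e^{\imath(w,y)}.$$
For fixed $y$, each summand has mean one over the codebook. The part of $f_j(y)$ from terms with $\imath\le I_0+s$ has variance at most $e^{I_0+s}/N\le e^{-s}$. The remaining part has expected $P$-integral at most $\eta_0$. Hence
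$$\mathbb E\int|f_j-1|\,dP\le e^{-s/2}+2\eta_0\le3\eta_0.$$
By Markov's inequality, with probability at least $2/3$,
$$\sum_j\int|f_j-1|\,dP\le9m\eta_0.\tag{2}$$

**Properties 3 and 4.** By Hoeffding's inequality and a union bound over pairs of sampled points, Property 3 fails with probability at most $2e^{4a^2q-q/8192}<1/6$. When it holds, all sampled points are distinct.

Next, fix a subspace of dimension at most $q/16$, with orthogonal projection $Q$. For a uniform sign vector $\sigma$, Gaussian integration as in Appendix A gives $\mathbb Ee^{\|Q\sigma\|^2/4}\le2^{q/32}$. A fresh codeword therefore satisfies $\mathbb P(\|Qw\|>A/2)\le e^{-q/32}$.

In an ordered tuple of $r\le q/16$ codewords, call a position *bad* if its projection onto the span of its predecessors has norm above $A/2$. The probability that some tuple has at least half its positions bad is at most
$$\sum_{r\ge1}(mN)^r\,2^r e^{-qr/64}<1/6.$$
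Fix codebooks for which this does not happen and for which (2) and Property 3 hold.

Every $r$-tuple now has $r'\ge r/2$ good positions. Their Gram matrix, divided by $A^2$, has trace $r'$ and determinant at least $(3/4)^{r'}$. Its eigenvalues thus satisfy
$$\sum_i(\lambda_i-1-\log\lambda_i)\le r'\log(4/3).$$
All summands are nonnegative, and each $\lambda_i\le1/4$ contributes more than $2\log(4/3)$. So at least $r'/2$ eigenvalues exceed $1/4$. Interlacing gives Property 4.

**Property 1.** Given the past, a batch in Step 2 is a Gaussian location mixture under each $\mathbb P_j$. These mixtures have the same mean by the choice of $Q_t$. Their mixing measures lie within $2A/\sqrt{n_{\rm b}}\le1$ of that mean.

Consider the hybrid law that draws $Y$ under $\mathbb P_j$ and then follows the conditional laws of $\mathbb P_1$. By Lemma 2 and the chain rule, the divergence from $\mathbb P_j$ to the hybrid is at most $112A^4/n_{\rm b}$. Their total variation distance is at most $\eta/2$ by Pinsker's inequality. By (2), the hybrid is within $9m\eta_0\le\eta/2$ of $\mathbb P_1$.

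**Property 2.** Let $\mathcal L$ consist of the codewords, from all codebooks, with $\imath(w,Y)\ge I_0-s$. Under $\mathbb P_j$ it contains $\phi$ except with probability $\eta_0$. Moreover,
$$|\mathcal L|\le2e^{3s}\sum_if_i(Y).$$
Markov's inequality under $P$, followed by (2), gives $|\mathcal L|\le2e^{4s}$ except with $\mathbb P_j$-probability $10m\eta_0$.

Let $\ell(w)$ be the log-likelihood of $w$ for the responses in Step 2. Conditionally on $(\phi,Y)$, the variable
$$\exp\Big(\tfrac12\big(\ell(w)-\ell(\phi)\big)+\tfrac18\|w-\phi\|_U^2\Big)$$
is the terminal value of a Gaussian exponential martingale and has mean one. By Markov's inequality and a union bound, outside a further event of probability $2e^{-s}$,
$$\ell(w)-\ell(\phi)\le10s-\tfrac14\|w-\phi\|_U^2\qquad\text{for all }w\in\mathcal L.\tag{3}$$
The three exceptional probabilities sum to at most $\eta$.

Define
$$\mathcal F_0=\Big\{w\in\mathcal L:\ \ell(w)\ge\max_{\mathcal L}\ell-10s\Big\}.$$
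Set $\mathcal F=\mathcal F_0$ if $|\mathcal F_0|<16m$, and $\mathcal F=\varnothing$ otherwise. Outside the exceptional events, (3) shows that $\phi\in\mathcal F_0$ and that $\|w-\phi\|_U^2\le80s$ for every $w\in\mathcal F_0$. It remains to bound $|\mathcal F_0|$ there.

The matrix $I-U/\alpha$ is positive semidefinite with trace at most $m-1$. So at most $2m-2$ of its eigenvalues exceed $1/2$. The corresponding eigenvectors and $\phi$ span a space of dimension at most $2m$. Every $w\in\mathcal F_0$ has squared distance at most $160s/\alpha=A^2/32$ from this space.

Suppose $\mathcal F_0$ contained $16m$ codewords. The eigenvalues of their Gram matrix beyond the largest $2m$ would then sum to at most $mA^2/2$. By Property 4, at least $2m$ of these eigenvalues exceed $A^2/4$, a contradiction. ∎

**Lemma 3 (Concealing one sign).** Suppose $0<\eta\le1/2$, $\epsilon^2q\ge C\log(2/\eta)$, and $0\le\Delta\le\epsilon A/24$. There are an $(I,\epsilon)$-stable logger on $\mathbb R\times\mathbb R^q$ and two priors, supported on $\{\Delta\}\times\{\pm a\}^q$ and $\{-\Delta\}\times\{\pm a\}^q$, whose logs are within $\eta$ in total variation.

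*Proof.* Apply Lemma 1 with $m=2$, $\alpha=\epsilon/3$, and error $\eta/3$. Assign the keys $\Delta$ and $-\Delta$ to the two labels.

There are fewer than $32$ finalists, so Property 3 shows that their Gram matrix is at least $(A^2/2)I$. Hence a row vector $\Gamma$ of norm at most $8\Delta/A\le\alpha$ maps every finalist to its key. Use it in Step 3. Stability follows from (1).

When $\phi\in\mathcal F$, the last response has mean zero. Under either label, the log is therefore within $\eta/3$ of $\mathcal H$ followed by an independent standard Gaussian. Property 1 completes the proof. ∎

## Appendix C: Proof of Theorem 1

Set $h=\lceil\log_2(4d/\eta)\rceil$, $n=4kh$, and $q=\lfloor d/(2n)\rfloor-1$. The bound on $k$ ensures that $k+n(q+1)\le d$, that $nq\ge d/4$, and that Lemma 3 applies with error $\eta/(2n)$. Put $\Delta=\epsilon a\sqrt q/24$.

**Encoding a ball by signs.** We use Kashin's theorem in the following form [15]. For every $k$ there is $F_0\in\mathbb R^{k\times2k}$ with $F_0F_0^\top=I$ such that every $y\in\mathbb R^k$ equals $F_0x$ for some $x$ with $\|x\|_\infty\le C\|y\|/\sqrt k$.

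Let $f=(1,\dots,1,2^{-1},\dots,2^{-h})\in\mathbb R^{2h}$, with $h$ ones. Signed sums of its entries approximate every point of $[-h,h]$ within $2^{-h}$. Also $1\le\|f\|^2\le2h$. Define
$$F=F_0\big(I_{2k}\otimes f^\top/\|f\|\big)\in\mathbb R^{k\times n},\qquad\text{so that }FF^\top=I.$$
If $\|y\|\le c\Delta\sqrt{kh}$, its Kashin coefficients have size at most $\Delta\sqrt{h/2}$. Approximating each one gives $b\in\{\pm\Delta\}^n$ with
$$\|y-Fb\|\le\sqrt{2k}\,\Delta2^{-h}\le\eta.\tag{4}$$
Since $nq\ge d/4$, the admissible radius is at least $c\epsilon\sqrt d$.

**The logger.** Choose orthonormal coordinates $(\omega,b,\phi_1,\dots,\phi_n,\omega')$ for $G^{1/2}\theta$, with $\omega\in\mathbb R^k$, $b\in\mathbb R^n$ and $\phi_i\in\mathbb R^q$, such that
$$\Pi\theta=(\omega+Fb)/\sqrt2.$$
This is possible because both $\Pi G^{-1/2}$ and the map on the right have orthonormal rows. Query each coordinate of $\omega$ and $\omega'$ once. Run the logger of Lemma 3 independently on each pair $(b_i,\phi_i)$. The Gram matrix is block diagonal, so this logger is $(G,\epsilon)$-stable.

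**The prior.** Given $(u,v)$, choose $b$ from (4) with $y=\sqrt2v$, and put $e=\sqrt2v-Fb$. Set $\omega=\sqrt2u+e$ and $\omega'=0$. Draw the masks independently from the priors belonging to the signs of $b$. Then $\Pi\theta=u+v$ and
$$\|\theta\|_G\le\sqrt2\|u\|+\eta+\sqrt{2na^2q}\le2\|u\|+\sqrt d.$$

**The kernel.** On input $X\sim N(u,I/2)$, report $\sqrt2X$ as the responses for $\omega$. Simulate all other responses with $\omega'=0$ and every key positive. The first part incurs total variation error at most $\|e\|/2\le\eta/2$. The second incurs at most $n\cdot\eta/(2n)$. ∎

**Proof of Corollary 1.** Proposition 1 gives the upper bound. A fixed design with Gram matrix $G$ is stable and has minimax risk $\|x\|_{G^{-1}}^2$. This gives the lower bound when $\epsilon^2d\le C$.

Otherwise, apply Lemma 3 with $q=d-1$ and $\eta=1/2$, taking the key along $G^{-1/2}x$. Under the two priors, $x^\top\theta=\pm\Delta\|x\|_{G^{-1}}$ with $\Delta\ge c\epsilon\sqrt d$. Every estimator gets the sign wrong with average probability at least $1/4$. ∎

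## Appendix D: Proof of Theorem 2

We work in the eigenbasis of $G$. Action sets with fewer than $K$ elements are padded with duplicates.

### D.1 Lower bound for two arms

Fix $k\le d$, and let $\theta_1,\dots,\theta_k$ be independent and uniform on $\{\pm\delta\}$. In round $t$, offer $\{e_j,-e_j\}$, where $j$ cycles through $1,\dots,k$.

Suppose that flipping any one sign changes the law of all observations by at most $1/2$ in total variation. Then each round is played incorrectly with probability at least $1/4$. The average regret is at least $\delta T/2$.

First use a fixed design and set the other coordinates to zero. A flip costs divergence at most $2\delta^2(g_k+\lceil T/k\rceil)$. Taking $\delta^{-2}=4(g_k+\lceil T/k\rceil)$ gives $\|\theta\|\le1$ and regret at least
$$c\sqrt{T\min\{k,T/g_k\}}.\tag{5}$$
If $k>c\rho^2$, this already matches the $k$th term of $D_2$.

For $k\le c\rho^2$, put $q=\lfloor d/k\rfloor-1$ and
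$$\delta^2=\min\Big\{\frac{c\rho^2}{kg_k},\ \frac1{16\lceil T/k\rceil}\Big\}.$$
Conceal each whitened coordinate $\sqrt{g_j}\theta_j$, $j\le k$, using Lemma 3 with error $1/4$. Use disjoint masks among the other coordinates. Unused coordinates are zero and are queried once. Then $\|\theta\|_G^2\le2ka^2q\le d$, so $\|\theta\|\le1$.

A flip changes the law of the log by at most $1/4$. Given the log, it costs online divergence at most $1/8$, hence total variation at most $1/4$. Since $\rho^2\le g_k$, the regret is at least $c\sqrt{T\min\{k,T\rho^2/(kg_k)\}}$. Combining this with (5) and maximizing over $k$ proves part 2.

### D.2 Lower bound for many arms

If $\rho^2\le C\log(2d)$, then (5) suffices. Otherwise $d$ is large, and we prove the bound $c\sqrt{T\min\{k,T\rho^2/g_k\}}$ for each $k\le d$. Part 2 covers $k<64$. For $k\ge64$, set
$$m=\min\{k,\lfloor d/512\rfloor\},\qquad q=d-m,\qquad\delta^2=\min\Big\{\frac{c\rho^2}{g_m},\frac m{256T}\Big\}.$$
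Then $m\ge\max\{64,k/1024\}$. Apply Lemma 1 with $\alpha=\epsilon/3$ and $\eta=2^{-16}/d$.

The first $m$ whitened coordinates form the key, and label $j$ has key $\sqrt{g_j}\,\delta e_j$. The online arms are $e_1,\dots,e_m$. Under label $j$, arm $j$ has mean $\delta$ and the others have mean zero. Again $\|\theta\|\le1$.

**Choosing $\Gamma$.** Let $p_j(\cdot\mid\mathcal H)$ be the posterior of $\phi$ under $\mathbb P_j$. By Properties 1 and 2, with $\mathbb P_1$-probability at least $1-3m\eta\ge1/2$, we have $p_j(\mathcal F\mid\mathcal H)\ge1/2$ for every $j$. Outside this event, set $\Gamma=0$ and $\mathcal J=\varnothing$.

On this event, some $r\ge m/2$ labels have at most $32$ finalists each. Each such label has a codeword $w_j$ with $p_j(w_j\mid\mathcal H)\ge1/64$. Let $X$ have these $r$ codewords as columns. By Property 4, there is a contraction $W$ such that $WX$ has at least $r/4$ singular values equal to $A/2$ and all others zero.

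The restricted invertibility theorem [16] states that a nonzero matrix $Z$ with $r$ columns contains $\lfloor\|Z\|_F^2/(4\|Z\|^2)\rfloor$ columns whose least singular value is at least $\|Z\|_F/(2\sqrt r)$. Apply it to $WX$. Since $W$ is a contraction, we obtain a set of labels $\mathcal J$ with
$$|\mathcal J|\ge\max\{2,m/64\},\qquad\sigma_{\min}\big([w_j]_{j\in\mathcal J}\big)\ge A/8.$$
Hence there is $\Gamma$ with $\Gamma w_j=\sqrt{g_j}\,\delta e_j$ for all $j\in\mathcal J$ and $\|\Gamma\|\le8\sqrt{g_m}\,\delta/A\le\alpha$. The logger is stable by (1).

**Regret.** Let $R_j(\mathcal H)\in[0,\delta T]$ be the expected regret in online instance $j$ when the policy receives $\mathcal H$ and pure noise in Step 3.

Fix $\mathcal H$ with $\mathcal J\ne\varnothing$. Let $n_j$ be the expected number of pulls of arm $j$ when all online means are zero. Pinsker's inequality gives $R_j\ge\delta(T-n_j-T\delta\sqrt{n_j}/2)$. Since $\sum_jn_j\le T$,
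$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}R_j(\mathcal H)\ge\delta T\Big(1-\frac1{|\mathcal J|}-\frac\delta2\sqrt{\frac T{|\mathcal J|}}\Big)\ge\frac{\delta T}4.$$
Under a label $j\in\mathcal J$, Step 3 does return pure noise when $\phi=w_j$. This event has conditional probability at least $1/64$. Using Property 1 to change the law of $\mathcal H$,
$$\frac1m\sum_j\mathbb E_jR_T\ge\frac1{64m}\,\mathbb E_1\sum_{j\in\mathcal J}R_j(\mathcal H)-\eta\delta T\ge2^{-16}\delta T.$$
This proves part 3.

### D.3 Upper bound for few arms

Let $\Lambda\succ0$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$, and set $\lambda_{d+1}=g_{d+1}=\infty$. For $T$ vectors in the unit ball and $0\le k\le d$, Hadamard's inequality gives, as in [1],
$$\log\det\Big(I+\Lambda^{-1}\sum_tx_tx_t^\top\Big)\le k\log(1+T/\lambda_1)+T/\lambda_{k+1}.\tag{6}$$

Put $D=D_2$ and $k=\lfloor D\rfloor$. The definition of $D$ implies
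$$\frac T{g_{k+1}}\le\frac{D(k+1)}{k+1+\rho^2}.\tag{7}$$
If $D<1$, act greedily with respect to $\hat\theta$ from Proposition 1. The expected regret is at most $CT\sqrt{(L+\rho^2)/g_1}\le C\sqrt{LTD}$.

Suppose $D\ge1$, and take $\Lambda=DG/(k+1+\rho^2)\succeq I/3$. By (7), the right side of (6) is at most $CLD$. We use two standard results.

- **Online regression [17].** The Vovk–Azoury–Warmuth predictions $\hat y_t=x_t^\top(\Lambda+\sum_{s\le t}x_sx_s^\top)^{-1}\sum_{s<t}x_sy_s$ satisfy, for every sequence and every $w$,
$$\sum_t(\hat y_t-y_t)^2\le\sum_t(x_t^\top w-y_t)^2+\|w\|_\Lambda^2+\big(\max_ty_t^2\big)\log\det\Big(I+\Lambda^{-1}\sum_tx_tx_t^\top\Big).$$
- **Inverse gap weighting [18].** Given $\hat f\in\mathbb R^K$ and $\gamma>0$, let $p_a=1/(\nu+2\gamma(\max\hat f-\hat f_a))$, where $\nu\in[1,K]$ normalizes $p$. Every $f\in\mathbb R^K$ satisfies
$$\max f-\mathbb E_pf\le K/\gamma+\gamma\,\mathbb E_p(\hat f-f)^2.$$

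Run the regression on the played vectors $x_t$, with $y_t$ equal to the reward minus $x_t^\top\hat\theta$. Score each arm $x$ by $x^\top\hat\theta$ plus the prediction that would be made if it were played. Select an arm by inverse gap weighting.

Use the comparator $w=-G^{-1/2}(\zeta_{\le k}+v)$, where $\zeta_{\le k}$ keeps the first $k$ coordinates. Proposition 1 gives $\mathbb E\|w\|_\Lambda^2\le CD$. Since $G\succeq dI$, it also gives $\mathbb E\max_ty_t^2\le CL$.

The comparator's error in round $t$ is $x_t^\top G^{-1/2}\zeta_{>k}$. The action sets are fixed and $\zeta$ is Gaussian, so its expected square is at most $C\log(2K)/g_{k+1}$. By (7), these terms sum to at most $CLD$.

The cross terms with the online noise vanish in expectation. The scores of the played arms therefore have total expected squared error at most $CL^2D$. Taking $\gamma=\sqrt{KT/D}/L$ gives $\mathbb ER_T\le CL\sqrt{KTD}$.

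### D.4 Upper bound for many arms

**Reduction to a Gaussian input.** Put $\kappa=6\epsilon\sqrt{d+\log T}$, and draw an independent $Z'\sim N(0,I)$. The policy uses $\tilde\theta=\hat\theta+\kappa G^{-1/2}Z'$. We compare it with
$$\theta^\circ=\tilde\theta-G^{-1/2}v\sim N(\theta,\Sigma),\qquad\Sigma=(2+\kappa^2)G^{-1}.$$
Given $(\zeta,v)$ with $\|v\|\le\kappa$, the likelihood ratio of the two inputs has second moment at most $e$. By Cauchy–Schwarz, an event of probability at most $T^{-2}$ under input $\theta^\circ$ has probability at most $(\sqrt e+1)/T$ under input $\tilde\theta$. Since $R_T\le2T$, a high-probability bound for input $\theta^\circ$ suffices.

**The policy.** Let $J=\lceil\log_2(2T)\rceil$ and $\Lambda=(J\Sigma)^{-1}$. Draw independent $Z_1,\dots,Z_J\sim N(0,J\Sigma)$, with average $\bar Z$. The vectors $\theta^{(\ell)}=\theta^\circ+Z_\ell-\bar Z$ are independent with law $N(\theta,\Lambda^{-1})$.

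Run the layered scheme of [19, 20]. Using only the pairs $(x,r)$ stored in it, layer $\ell$ forms
$$W=\Lambda+\sum xx^\top\qquad\text{and the estimate}\qquad W^{-1}\Big(\Lambda\theta^{(\ell)}+\sum xr\Big).$$
Its widths are $\beta\|x\|_{W^{-1}}$, where $\beta^2=2\log(2KJT^3)$. In each round, start with all arms active and visit layers $\ell=1,\dots,J$.

- If an active arm has width above $2^{-\ell}$, play the first such arm and store the result in layer $\ell$.
- Otherwise, discard the arms whose estimate is more than $2^{1-\ell}$ below the best active estimate, and continue.

If all layers are passed, play any remaining arm.

**Analysis.** Assign each layer its own noise sequence. The vectors stored in layer $\ell$ depend only on the action sets and on the inputs and noise of lower layers. Given these, each prediction error in layer $\ell$ is $N(0,\|x\|_{W^{-1}}^2)$. So all widths are valid with probability at least $1-T^{-2}$.

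On this event an optimal arm always survives, and arms reaching layer $\ell$ have gap at most $8\cdot2^{-\ell}$. Let $\Phi$ be the right side of (6). The determinant lemma and $\min\{1,u\}\le2\log(1+u)$ show that layer $\ell$ stores $n_\ell\le2\beta^24^\ell\Phi$ rounds. Therefore
$$R_T\le\sum_\ell8\cdot2^{-\ell}n_\ell+4T2^{-J}\le8\beta\sqrt{2JT\Phi}+2.$$
Finally, $\Lambda\succeq G/(CL^2(1+\rho^2))$. For $k=\lfloor D_\infty\rfloor$ we have $T(1+\rho^2)/g_{k+1}\le D_\infty$, so $\Phi\le CL^2D_\infty$. Running whichever of the two policies has the smaller guarantee proves part 1.

### D.5 Fixed designs with a certificate

Under certificate $(G,\rho)$, least squares plus independent $N(0,G^{-1})$ noise satisfies the conclusion of Proposition 1, with $\|v\|\le\rho$. The upper bounds use nothing else about the log.

For the lower bounds, (5) holds with $\theta^\dagger=\theta_*$. In the other two constructions, keep the keys, set the masks to zero, and take $\theta^\dagger=0$. Then $\|\theta_*\|_G\le\rho$ and the log carries no information about the keys. The same sign and multi-armed calculations apply, with $\mathcal J=\{1,\dots,m\}$. ∎

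## Appendix E: Proof of Theorem 3

Change coordinates so that $G=I$ and $o_j=e_j$. The denominator becomes $\sum_j(1+\rho_j^2)x_j^2$.

Let $\tau_0$ be the largest of $2^{-1},2^{-2},\dots$ that is at most $d^{-1/2}$. Partition the indices into $I_\tau=\{j:\tau/2<\epsilon_j\le\tau\}$, for dyadic $\tau_0<\tau\le1/2$, and $I_{\tau_0}=\{j:\epsilon_j\le\tau_0\}$. There are at most $C\log(2d)$ blocks.

**Upper bound.** The least-squares error is $S+\Xi S$, where $\Xi=V^{-1}-I$. We have $\Xi^2\preceq4(V-I)^2\preceq4B$ and $\mathbb ESS^\top\preceq2I$.

Let $x_\tau$ be the restriction of $x$ to $I_\tau$. Split $S=S'+S''$, where $S'$ keeps the coordinates with $\epsilon_i>\tau$. Since $\Xi$ is symmetric,
$$|x_\tau^\top\Xi S|\le\|\Xi x_\tau\|\|S'\|+\|x_\tau\|\|\Xi S''\|\le2\|x_\tau\|\big(\tau\|S'\|+\|S''\|_B\big).$$
Consequently,
$$\mathbb E(x_\tau^\top\Xi S)^2\le16\|x_\tau\|^2\sum_i\min\{\epsilon_i,\tau\}^2\le64\sum_{j\in I_\tau}(1+\rho_j^2)x_j^2.$$
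Cauchy–Schwarz over the blocks, together with $\mathbb E(x^\top S)^2\le2\|x\|^2$, gives the upper bound.

**Lower bound.** For each $i$, use an $(I,\epsilon_i)$-stable logger on the first $i$ coordinates. Set the other coordinates to zero and query each once. This logger is $(I,B)$-stable. Corollary 1 therefore gives
$$\mathrm{Risk}_B(x)\ge c\max\{\|x\|^2,\Psi\},\qquad\Psi=\max_i\ i\epsilon_i^2\sum_{j\le i}x_j^2.$$
Now write
$$\sum_j\rho_j^2x_j^2=\sum_jj\epsilon_j^2x_j^2+\sum_i\epsilon_i^2\sum_{j<i}x_j^2.$$
The second sum is at most $\Psi\sum_i1/i$. In the first sum, each block $I_\tau$ with $\tau>\tau_0$ contributes at most $4\Psi$, by comparison with its largest index. The block $I_{\tau_0}$ contributes at most $\|x\|^2$. Hence
$$\sum_j(1+\rho_j^2)x_j^2\le C\log(2d)\,\mathrm{Risk}_B(x).\qquad∎$$
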